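# How universal is a chirp? Sharp sampling rates for spread spectrum compressed sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Spread spectrum compressed sensing modulates a signal before sampling its Fourier transform at random. With $N$ independent random phases, it works in every sparsity basis. In radio interferometry and magnetic resonance imaging the modulation is a linear chirp, for which universality has been suggested but not established. We determine, up to logarithmic factors, how many measurements a chirp requires in the worst sparsity basis.

Firstly, a single digital chirp with a random rate is universal. For any orthonormal basis and any given support of size $s$, all signals on that support are stably recovered in polynomial time from $O(\log^2(2s)\,s\log N)$ Fourier coefficients. If the rates are confined to $[0,T]$ in dimension $d$, the sharp count is $s+\sqrt{s/T^d}$.

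Secondly, $\ell_1$-minimization does not share this universality. In dimension one it can require $N^{1/6}$ measurements, up to logarithms, for a $1$-sparse signal, and this exponent is exact.

Finally, analog chirps are not universal for any decoder. Their best count is $\sqrt{sN}$, and the Haar basis already requires that many. For the isotropic chirp used in imaging, the sharp count is $s\sqrt N$.

## 1 Introduction

This section fixes the acquisition model, explains what was left open about chirps, and summarizes the results.

### 1.1 Spread spectrum basics

Consider signals $x=\Psi\alpha$ on the grid $\{0,\dots,n-1\}^d$. Here $n\ge2$, $N=n^d$, and $\Psi=(\psi_1,\dots,\psi_N)$ is an orthonormal basis. For an integer $q\ge1$, put $X=\{0,\dots,qn-1\}^d$ and $M=q^dN$. Let $U:\mathbb C^N\to\mathbb C^M$ be the isometry that up-samples by zero padding in frequency, and let $F$ be the unitary Fourier basis on $X$. The *digital* setting is $q=1$, where $U$ is the identity.

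Write $\mathrm e(t)=\exp(2\pi \mathrm it)$. A real symmetric $d\times d$ matrix $\Theta$ defines the chirp modulation $C_\Theta=\operatorname{diag}(\mathrm e(l\cdot\Theta l))_{l\in X}$. Frequencies $\Omega=(k_1,\dots,k_m)$ are drawn independently and uniformly from $X$, and one observes
$$
y=B\alpha+z,\qquad B=\sqrt{M/m}\;F^*_\Omega\, C_\Theta\, U\,\Psi, \tag{1}
$$
where $z$ is arbitrary noise.

For $0<T\le1$ we use two random chirps of *range* $T$, both independent of $\Omega$:

- The **full** chirp has entries $\Theta_{ij}$, $i\le j$, independent and uniform on $[0,T]$.
- The **isotropic** chirp has $\Theta=\theta I$, with $\theta$ uniform on $[0,T]$.

The two coincide when $d=1$. The chirp is drawn once and serves for all $m$ measurements.

Constants $C,c>0$ may change from line to line and depend only on $d$ unless stated otherwise. We write $\|t\|_{\mathbb T}$ for the distance from $t$ to the nearest integer.

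### 1.2 Chirp modulation and universality

Puy, Vandergheynst, Gribonval and Wiaux [1] considered a Rademacher or Steinhaus sequence in place of $C_\Theta$. They proved that $O(s\log^5N)$ measurements then suffice, in every basis, for recovery by
$$
\min_\beta\|\beta\|_1\quad\text{subject to}\quad B\beta=y. \tag{2}
$$
Their motivating applications use chirps instead [2, 3]. For chirps, [1, Theorem 4] gives a condition in terms of the mutual coherence after modulation. That coherence is evaluated numerically for the Dirac and Fourier bases, and experiments with these two bases point to near universality. Earlier, Wiaux et al. [2] had suggested that a sufficiently large chirp rate makes $\ell_1$ reconstruction independent of the sparsity dictionary.

Mutual coherence cannot settle the question. For $d=1$, Section 3.2 exhibits a single basis in which, at every chirp rate, some vector is concentrated on a fraction $O(N^{-1/3})$ of the frequencies.

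### 1.3 Main contributions and organization

The table gives the number of measurements that is necessary and sufficient for stable recovery on a given support of size $s$, in the worst basis. It holds up to powers of $\log M$, at a fixed success probability. In the analog rows, $W$ is the range of the discrete chirp rate $\bar w$ of [1], and $\kappa=W^{1/2}+W^{-1/2}$. When an entry exceeds $N$, order $N$ measurements are necessary. Corollaries 2 and 3 give the precise statements.

| Modulation | Measurements |
|---|---|
| Digital full chirp of range $T$ | $s+\sqrt{s/T^d}$ |
| Analog full chirp | $\kappa^d\sqrt{sN}$ |
| Analog isotropic chirp, $d=2$ | $\kappa^2\,s\sqrt N$ |

The upper bounds use a polynomial-time decoder that does not know the support, and they assume nothing about signs or amplitudes. The lower bounds hold even for decoders that know the support.

Section 2 proves the upper bound for full chirps. Section 3 proves the lower bounds and examines $\ell_1$-minimization. Section 4 treats analog imaging, and Section 5 concludes.

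## 2 Compressed sensing by chirp modulation

We begin with a recovery criterion that requires only that the support, taken as a whole, be spread over the frequencies outside a small exceptional set. We then show that a random chirp meets this criterion and deduce universality.

### 2.1 Recovery results without bounded coherence

In this subsection, $A$ is any $M\times N$ matrix with orthonormal columns and rows indexed by $X$, and $B=\sqrt{M/m}\,A_\Omega$. Let $\sigma$ be the uniform probability on $X$, let $\hat\sigma$ be the empirical measure of $\Omega$, and set $\nu=\sigma+\hat\sigma$. The functions $a_j(k)=\sqrt M A_{kj}$ are orthonormal in $L^2(\sigma)$. Thus, for $g=\sum_j\beta_ja_j$,
$$
\int|g|^2d\sigma=\|\beta\|_2^2,\qquad \int|g|^2d\hat\sigma=\|B\beta\|_2^2 .
$$

For $p\in[0,1]^N$, define the *leverage* $\rho_p=\sum_jp_j|a_j|^2$. We write $\rho_S$ when $p=1_S$. Fix $\eta=10^{-3}$. For a parameter $\Lambda\ge2$, consider the convex set
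$$
\mathcal P=\Big\{p\in[0,1]^N:\ \int(\rho_p-\Lambda)_+\,d\nu\le\eta\Big\}.
$$

The decoder starts from $\alpha^0=0$ and repeats three steps.

1. Compute $v=\alpha^t+B^*(y-B\alpha^t)$.
2. Find $p\in\mathcal P$ maximizing $\sum_jp_j|v_j|^2$.
3. Set $\alpha^{t+1}_j=v_j$ if $p_j\ge1/2$, and $\alpha_j^{t+1}=0$ otherwise.

With one slack variable per frequency, step 2 is a linear program in $N+M$ variables.

**Theorem 1.** *Suppose that*
$$
m\ge C\Lambda\log^2(\Lambda)\log M. \tag{3}
$$
*With probability at least $1-M^{-2}$, for every $S$ with $1_S\in\mathcal P$, every $\alpha$ supported on $S$, every $z$ and every $t\ge0$,*
$$
\|\alpha^t-\alpha\|_2\le2^{-t}\|\alpha\|_2+6\|z\|_2 . \tag{4}
$$

The proof follows the chaining scheme of Haviv and Regev [4]. Their approximation step needs uniformly bounded entries, and the next lemma replaces it.

**Lemma 1.** *Let $\eta^2\le\tau\le\sqrt\Lambda$ and $0<\gamma\le1/2$. There is a family $\mathcal G_\tau$ of functions on $X$, independent of $\Omega$, such that*
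$$\log|\mathcal G_\tau|\le C\Lambda\tau^{-2}\log(1/\gamma)\log M$$
*and the following holds. For every $g=\sum_j\sqrt{p_j}\,u_ja_j$ with $p\in[0,1]^N$ and $\|u\|_2\le1$, some random $G\in\mathcal G_\tau$ satisfies*
$$
\mathbb P\big(\,\big|G(k)-|g(k)|\big|>\tau\big)\le\gamma\qquad\text{whenever }\rho_p(k)\le2\Lambda .
$$

*Proof.* Choose a probability vector $\pi$ with $\pi_j\ge(|u_j|^2+1/N)/2$. The numbers $b_j=\sqrt{p_j}\,u_j/\pi_j$ satisfy $|b_j|\le\sqrt N$. Round their real and imaginary parts toward zero to multiples of $\tau/(4\sqrt M)$, and call the results $b'_j$.

Draw $J$ from $\pi$ and put $Y=b'_Ja_J$. Since $|a_j|\le\sqrt M$,
$$
|\mathbb EY(k)-g(k)|\le\frac\tau2,\qquad
\mathbb E|Y(k)|^2\le\sum_j\frac{|u_j|^2}{\pi_j}\,p_j|a_j(k)|^2\le2\rho_p(k).
$$
Suppose $\rho_p(k)\le2\Lambda$. By Chebyshev's inequality, an average of $\lceil64\Lambda/\tau^2\rceil$ independent copies of $Y(k)$ is within $\tau$ of $g(k)$ with probability at least $3/4$.

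Let $G$ be the pointwise median of the moduli of $r$ independent such averages, where $r$ is the smallest odd integer above $8\log(1/\gamma)$. Hoeffding's inequality bounds its failure probability at $k$ by $\exp(-r/8)\le\gamma$.

The function $G$ is determined by at most $C\Lambda\tau^{-2}\log(1/\gamma)$ pairs $(J,b'_J)$. Each pair lies in a fixed set of size at most $M^C$, which gives the bound on $|\mathcal G_\tau|$. ∎

*Proof of Theorem 1.* Let $\mathcal K=\{(\sqrt{p_j}\,u_j)_j:\ p\in\mathcal P,\ \|u\|_2\le1\}$. We first prove that, with probability at least $1-M^{-2}$,
$$
\big|\|B\beta\|_2^2-\|\beta\|_2^2\big|\le1/20\qquad\text{for all }\beta\in\mathcal K. \tag{5}
$$

*Step 1: a family of step functions.* Put $\tau_\ell=\eta(1+\eta)^\ell$ for $0\le\ell\le K$, where $K$ is minimal with $\tau_K\ge\sqrt{2\Lambda}$. Then $K\le C\log\Lambda$ and $\tau_K\le2\sqrt\Lambda$. Set $\gamma=\eta/(\Lambda(K+1))$.

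For any choice of functions $G_\ell\in\mathcal G_{\eta\tau_\ell}$, define
$$
D_\ell=\{G_\ell\ge\tau_\ell\}\setminus\bigcup_{\ell'>\ell}\{G_{\ell'}\ge\tau_{\ell'}\},\qquad \tilde g=\sum_\ell\tau_\ell1_{D_\ell}.
$$
The set $D_\ell$ depends only on $G_\ell,\dots,G_K$. Summing a geometric series shows that it has at most $\exp(\lambda_\ell)$ possible values, where $\lambda_\ell=C_1\Lambda\tau_\ell^{-2}\log\Lambda\log M$.

For each such value, Bernstein's inequality gives
$$
|\hat\sigma(D_\ell)-\sigma(D_\ell)|\le\eta\,\sigma(D_\ell)+\frac{2\lambda_\ell}{\eta m}
$$
except with probability $2\exp(-2\lambda_\ell)$. For $C_1$ large, the total failure probability is at most $\sum_\ell2\exp(-\lambda_\ell)\le M^{-2}$. Outside this event, multiply by $\tau_\ell^2$, sum over $\ell$, and use (3). Every possible $\tilde g$ then satisfies
$$
\Big|\int\tilde g^2\,d(\hat\sigma-\sigma)\Big|\le\eta\int\tilde g^2d\sigma+\eta. \tag{6}
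$$
Fix any $\Omega$ for which (6) holds. The rest of the proof uses no further randomness of $\Omega$, so it does not matter that $\mathcal P$ depends on $\Omega$.

*Step 2: proof of (5).* Take $\beta\in\mathcal K$ with associated $p\in\mathcal P$, and put $g=\sum_j\beta_ja_j$. Then $|g|^2\le\rho_p$. On $E_0=\{\rho_p>2\Lambda\}$ we have $\rho_p\le2(\rho_p-\Lambda)$, so
$$\int_{E_0}\rho_p\,d\nu\le2\eta,\qquad \nu(E_0)\le\eta/\Lambda.$$
By Lemma 1 and averaging, the $G_\ell$ can be chosen so that $\big|G_\ell-|g|\big|\le\eta\tau_\ell$ for all $\ell$ outside $E=E_0\cup E_1$. Here $E_1$ is disjoint from $E_0$ and $\nu(E_1)\le2(K+1)\gamma=2\eta/\Lambda$. Consequently
$$
\int_E\tilde g^2d\nu\le12\eta,\qquad\int_E|g|^2d\nu\le6\eta .
$$

Outside $E$, if $\tilde g=\tau_\ell$ then $(1-\eta)\tau_\ell\le|g|\le(1+\eta)^2\tau_\ell$. If $\tilde g=0$ then $|g|\le(1+\eta)\eta$. In both cases
$$\big|\tilde g^2-|g|^2\big|\le4\eta|g|^2+\eta.$$
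In particular $\int\tilde g^2d\sigma\le2$.

Let $\Delta$ be the left side of (5). Since $\int|g|^2d\nu\le2+\Delta$ and $\nu$ has mass $2$, inequality (6) gives
$$
\Delta\le3\eta+18\eta+4\eta(2+\Delta)+2\eta .
$$
Hence $\Delta\le31\eta/(1-4\eta)<1/20$.

*Step 3: convergence.* The convexity of $\mathcal P$ and the Cauchy–Schwarz inequality give $(\beta\pm\beta')/2\in\mathcal K$ for $\beta,\beta'\in\mathcal K$. The set $\mathcal K$ is also invariant under multiplication by phases. Polarization of (5) therefore yields $|\langle\beta,(I-B^*B)\beta'\rangle|\le1/10$ on $\mathcal K\times\mathcal K$. Define
$$
\|\omega\|_*=\max_{\beta\in\mathcal K}|\langle\beta,\omega\rangle|=\max_{p\in\mathcal P}\Big(\sum_jp_j|\omega_j|^2\Big)^{1/2}.
$$

The iterate $\alpha^t$ is supported on $\{j:p'_j\ge1/2\}$ for some $p'\in\mathcal P$. The vector $(2p'+1_S)/3\in\mathcal P$ is at least $1/3$ on the support of $\alpha^t-\alpha$, so $\alpha^t-\alpha\in\sqrt3\,\|\alpha^t-\alpha\|_2\,\mathcal K$. Thus $\omega=v-\alpha=(I-B^*B)(\alpha^t-\alpha)+B^*z$ satisfies
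$$
\|\omega\|_*\le\tfrac{\sqrt3}{10}\|\alpha^t-\alpha\|_2+1.03\,\|z\|_2 .
$$

Let $p$ be the maximizer found by the decoder, and let $J=\{j:p_j\ge1/2\}$. Comparing $p$ with the feasible point $1_S$ gives
$$
\tfrac12\|v_{S\setminus J}\|_2^2\le\sum_{j\in S}(1-p_j)|v_j|^2\le\sum_{j\notin S}p_j|\omega_j|^2\le\|\omega\|_*^2 .
$$
Moreover $\|\omega_S\|_2\le\|\omega\|_*$ and $\|\omega_J\|_2^2\le2\|\omega\|_*^2$. It follows that
$$
\|\alpha^{t+1}-\alpha\|_2^2=\|\omega_J\|_2^2+\|\alpha_{S\setminus J}\|_2^2\le\big(2+(1+\sqrt2)^2\big)\|\omega\|_*^2\le(2.8\,\|\omega\|_*)^2 .
$$
So $\|\alpha^{t+1}-\alpha\|_2\le\frac12\|\alpha^t-\alpha\|_2+3\|z\|_2$, and (4) follows by induction. ∎

### 2.2 Chirp effect on the leverage

From now on $A=F^*C_\Theta U\Psi$, so that
$$
a_j(k)=\sum_{l\in X}\mathrm e\Big(l\cdot\Theta l-\frac{k\cdot l}{qn}\Big)(U\psi_j)(l).
$$
Individual columns may have high peaks. However, their orthogonality forces cancellation in the fluctuations of $\rho_S$.

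**Lemma 2.** *For a full chirp of range $T$, any basis $\Psi$ and any $S$ of size $s$, one can write $\rho_S=s+R_1+R_2$ with*
$$
\mathbb E\max_k|R_1(k)|^2\le CsT^{-d}\log(e/T),\qquad\mathbb E\int|R_2|^2d\sigma\le Cs .
$$
*If $T=1$, then $R_1=0$.*

*Proof.* Let $\Gamma$ be the orthogonal projection onto the span of $\{U\psi_j\}_{j\in S}$, with its entries extended by zero outside $X\times X$. Expanding the squares gives
$$
\rho_S(k)=\sum_{h\in\mathbb Z^d}r_h\,\mathrm e\Big(-\frac{k\cdot h}{qn}\Big),\qquad r_h=\mathrm e(h\cdot\Theta h)\sum_l\Gamma_{l+h,l}\,\mathrm e(l\cdot2\Theta h).
$$
Here $r_0=s$. The numbers $\delta_h=\sum_l|\Gamma_{l+h,l}|^2$ sum to $\operatorname{tr}\Gamma^2=s$.

Let $h\ne0$, write $|h|=\|h\|_\infty$, and choose $i$ with $|h_i|=|h|$. Condition on the entries of $\Theta$ outside row and column $i$. The coordinates $j\ne i$ of $2\Theta h$ are then independent and uniform on intervals of length $2T|h|$. Conditionally on them, coordinate $i$ is uniform on such an interval too, because $\Theta_{ii}$ is still free.

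The law of $2\Theta h$ modulo $\mathbb Z^d$ therefore has density at most $(1+1/(2T|h|))^d$. By Parseval's identity,
$$
\mathbb E|r_h|^2\le\Big(1+\frac1{2T|h|}\Big)^d\delta_h. \tag{7}
$$

Let $R_1$ collect the terms with $0<|h|<1/T$, and $R_2$ those with $|h|\ge1/T$. The Cauchy–Schwarz inequality and (7) give
$$
\mathbb E\max_k|R_1|^2\le\Big(\sum_{0<|h|<1/T}(T|h|)^{-d}\Big)\Big(\sum_{0<|h|<1/T}(T|h|)^d\,\mathbb E|r_h|^2\Big)\le CT^{-d}\log(e/T)\,s .
$$
Each residue class modulo $qn$ contains at most $2^d$ vectors $h$ with $r_h\ne0$. Hence
$$\mathbb E\int|R_2|^2d\sigma\le2^d\sum_{|h|\ge1/T}\mathbb E|r_h|^2\le3^ds.\qquad∎$$

### 2.3 Sparse recovery with a random chirp

Lemma 2 supplies the hypothesis of Theorem 1.

**Theorem 2.** *Let $\Psi$ be any orthonormal basis, $S$ any set of $s\ge1$ indices, and $0<\varepsilon<1$. Use a full chirp of range $T$, set*
$$
\Lambda=C\left(\frac s\varepsilon+\sqrt{\frac{s\log(e/T)}{\varepsilon\,T^d}}\right),
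$$
*and assume (3). With probability at least $1-\varepsilon-M^{-2}$, the bound (4) holds for all $\alpha$ supported on $S$ and all $z$.*

*Proof.* Since $\Omega$ is independent of $\Theta$, we have $\mathbb E\int|R_2|^2d\nu=2\,\mathbb E\int|R_2|^2d\sigma$. Take $C$ large, so that in particular $s\le\Lambda/4$. By Lemma 2 and Markov's inequality, with probability at least $1-\varepsilon$,
$$\max|R_1|\le\Lambda/4\qquad\text{and}\qquad\int|R_2|^2d\nu\le2\eta\Lambda.$$
On this event,
$$
(\rho_S-\Lambda)_+\le(|R_2|-\Lambda/2)_+\le\frac{|R_2|^2}{2\Lambda},
$$
so $1_S\in\mathcal P$. Apply Theorem 1 conditionally on $\Theta$ and take a union bound. ∎

The theorem also covers a fixed compressible vector $\alpha$. Treat $B\alpha_{S^c}$ as noise and note that $\mathbb E\|B\alpha_{S^c}\|_2^2=\|\alpha_{S^c}\|_2^2$. At the cost of a further failure probability $\varepsilon$, this adds $7\varepsilon^{-1/2}\|\alpha_{S^c}\|_2$ to the right side of (4).

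### 2.4 Universal digital chirps

Taking $q=T=1$ in Theorem 2 gives the following.

**Corollary 1 (Chirp universality).** *Use a digital full chirp of range $1$. For every orthonormal basis and every support $S$ of size $s$,*
$$
m\ge C_\varepsilon\,s\log^2(2s)\log N
$$
*measurements ensure (4) for all signals on $S$, with probability at least $1-\varepsilon-N^{-2}$.*

Only $O(\log N)$ random bits are needed for the modulation. Let $P\ge n$ be an odd prime, and draw the entries of $\Theta$ uniformly from $\{0,1/P,\dots,(P-1)/P\}$. For $0<|h|<n$, the vector $2\Theta h$ is then uniform on the grid of step $1/P$ modulo $\mathbb Z^d$. So $\mathbb E|r_h|^2=\delta_h$, and the proof is unchanged. When $d=1$ and $N=P$, the modulation at a nonzero rate is a Zadoff–Chu sequence up to a frequency shift.

### 2.5 Related work

Earlier guarantees for chirp modulation or chirp convolution go through mutual coherence and concern particular bases or dictionaries [1, 2, 3, 5]. We know of no earlier nontrivial bound that holds for an arbitrary basis.

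Adcock, Boyer and Brugiapaglia [6] obtain $\ell_1$ recovery at a rate governed by $\max_k\rho_S(k)$. They assume random signs and bounds on the columns outside $S$. Rauhut and Ward [7] use weights and the larger quantity $\sum_{j\in S}\|a_j\|_\infty^2$. Lemma 2 provides neither kind of pointwise control, which is why Theorem 1 allows an exceptional set. The logarithms in (3) are those of [4]. For flat matrices they have since been improved [8].

Several ingredients are borrowed:

- The decoder is a model-based form of iterative hard thresholding [9, 10].
- The set $\mathcal K$ comes from a variational norm of the kind studied in [11].
- Lemma 1 modifies Maurey's empirical method, using the estimate of inner products by squared-magnitude sampling and medians of means found, for example, in [12].
- For $T=1$, Lemma 2 parallels the $2$-design property of mutually unbiased bases [13]. For small $T$, it is a discrete relative of Strichartz inequalities for orthonormal families [14, 15].
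- Theorem 4 below realizes with chirps the failure of $\ell_1$-minimization caused by spiky columns, which Lecué and Mendelson identified for heavy-tailed matrices [16].

## 3 Optimality of the recovery conditions

We now show that no decoder improves on Theorem 2 by more than logarithmic factors. We then measure what is lost by using (2) instead.

### 3.1 A lower bound for all decoders

**Definition 1.** A decoder is *$D$-stable on $S$* if its output satisfies $\|\alpha^\star-\alpha\|_2\le\frac12\|\alpha\|_2+D\|z\|_2$ for all $\alpha$ supported on $S$ and all $z$.

Such a decoder maps $y=0$ to $0$. Taking $z=-B\alpha$ shows that it can exist only if $\|B\alpha\|_2\ge\|\alpha\|_2/(2D)$ for all $\alpha$ supported on $S$.

**Theorem 3.** *Let $n$ be a power of two, $2^d-1\le s\le N$, and $0<\zeta<1$. Consider either of the following families of chirps.*

*(a) All symmetric $\Theta$ with entries in $[0,T]$. In this case put $b_*=s^{1/d}$.*

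*(b) All $\Theta=\theta I$ with $\theta\in[0,T]$. In this case put $b_*=s$.*

*Set $T'=q^2T$ and $L_*=\min\{n,\sqrt{b_*/T'},1/T'\}$. There is $c=c(d,\zeta)>0$ with the following property. If $L_*\ge1/c$ and $m\le c\,(qL_*)^d$, then there are a basis $\Psi$ and a set $S$ of size at most $s$ such that, for every $\Theta$ in the family,*
$$
\mathbb P_\Omega\big(\text{some unit vector }\alpha\text{ supported on }S\text{ has }\|B\alpha\|_2\le\zeta\big)\ge3/4 .
$$
*In case (a), $\Psi$ can be taken to be the Haar wavelet basis.*

The proof builds a space of dimension at most $s$ that contains, for each $\Theta$, a signal which nearly cancels the chirp on a large cube.

*Proof.* Let $L$ be a power of two with $2\le L\le n$, to be chosen below. Let $Q=\{0,\dots,L-1\}^d$, with center $o$. Let $w$ equal $L^{-d/2}$ on the half $u_1<L/2$ of $Q$, equal $-L^{-d/2}$ on the other half, and vanish elsewhere. Our test signal is the unit vector
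$$
f(u)=w(u)\,\mathrm e(-q^2\varphi(u)),
$$
with $\varphi$ defined as follows.

In case (a), let $b$ be the largest power of two with $b\le L$ and $b^d\le s+1$. Then $b\ge2$. Divide $Q$ into $b^d$ equal dyadic cubes, let $\bar u$ be the center of the one containing $u$, and put $\varphi(u)=(\bar u-o)\cdot\Theta(\bar u-o)$. The signal $f$ is constant on these cubes. It is also odd under reflection through $o$, so it has mean zero. It therefore lies in the span of $b^d-1\le s$ Haar wavelets that do not depend on $\Theta$.

In case (b), put $\varphi(u)=\theta'\|u-o\|_2^2$, where $\theta'$ is a point of $\{T/s,2T/s,\dots,T\}$ nearest to $\theta$. Then $f$ is one of $s$ fixed vectors. Choose $\Psi$ and $S$ so that $\{\psi_j\}_{j\in S}$ spans them.

Set $\tau=T'L^2/b_*+T'L+L^{-1/2}$. In both cases, for $u\in Q$ and $v\in\mathbb R^d$ with $\|v-u\|_\infty\le1$,
$$
q^2\,\big|\varphi(u)-(v-o)\cdot\Theta(v-o)\big|\le C\tau. \tag{8}
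$$

*Effect of up-sampling.* Define the isometry $(Hf)(l)=q^{-d/2}f(\lfloor l/q\rfloor)$. The matrix $U^*H$ is diagonal in the Fourier basis. Its entry at the frequency $k$, where $\|k\|_\infty\le n/2$, is the average of $\mathrm e(-k\cdot t/(qn))$ over $t\in\{0,\dots,q-1\}^d$.

Let $\nabla_i$ be the cyclic difference in direction $i$. The inequalities $2(1-\cos a)\le a^2$ and $|\mathrm e(k_i/n)-1|\ge4|k_i|/n$ give
$$
\|Uf-Hf\|_2^2\le C\sum_k\frac{\|k\|_2^2}{n^2}|\hat f(k)|^2\le C\sum_i\|\nabla_if\|_2^2\le C\tau^2 .
$$
The last step uses (8) and the fact that $w$ changes value across only $O(L^{d-1})$ edges.

Let $o'$ be the center of $\{0,\dots,qL-1\}^d$, and put
$$f_0(l)=(Hw)(l)\,\mathrm e\big(-(l-o')\cdot\Theta(l-o')\big).$$
Applying (8) with $v=o+(l-o')/q$ gives $\|Hf-f_0\|_2\le C\tau$. Hence $\|Uf-f_0\|_2\le C\tau$.

*Concentration in frequency.* Up to a constant phase, $(C_\Theta f_0)(l)=\mathrm e(\xi\cdot l)(Hw)(l)$, where $\xi=2\Theta o'$. Thus $g_0=\sqrt MF^*C_\Theta f_0$ is a product of $d$ functions of one variable, each with mean square one. By summing geometric series, the $i$-th factor has modulus at most $(qL)^{-1/2}\|k_i/(qn)-\xi_i\|_{\mathbb T}^{-1}$.

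For $R\ge1$, let $Z$ be the set of $k$ with $\|k_i/(qn)-\xi_i\|_{\mathbb T}\le R/(qL)$ for all $i$. Then
$$
\sigma(Z)\le\Big(\frac{3R}{qL}\Big)^d,\qquad\int_{Z^c}|g_0|^2d\sigma\le\frac CR. \tag{9}
$$
For $\alpha=\Psi^*f$ and $g=\sum_j\alpha_ja_j$, we deduce $\int_{Z^c}|g|^2d\sigma\le C(\tau^2+1/R)$.

*Choice of parameters.* Take $R$ large, and take $L\in(c_1L_*/2,\,c_1L_*]$ with $c_1$ small, both in terms of $d$ and $\zeta$. For $c$ small enough, the hypotheses then give $L\ge2$ and
$$\int_{Z^c}|g|^2d\sigma\le\zeta^2/8,\qquad m\sigma(Z)\le1/8.$$
By a union bound and Markov's inequality, with probability at least $3/4$ no sample falls in $Z$ and $\int_{Z^c}|g|^2d\hat\sigma\le\zeta^2$. On this event $\|B\alpha\|_2\le\zeta$. ∎

**Corollary 2 (Digital chirps).** *Let $q=1$, let $n$ be a power of two, and let $2^d-1\le s\le N$. Use a full chirp of range $T$, and put*
$$
m_*=\min\big\{N,\ s+\sqrt{s/T^d}\big\}.
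$$
*For every basis and every support of size $s$, $C_\varepsilon m_*\log^4(2N)$ measurements ensure (4) with probability at least $1-\varepsilon-N^{-2}$. If $m\le c(d,D)\,m_*$, there is a support of size $s$ in the Haar basis on which, with probability at least $3/4$, no decoder is $D$-stable.*

*Proof.* If $m_*<N$, sufficiency follows from Theorem 2. Otherwise use Theorem 1 with $\Lambda=N$, since $\rho_S\le N$ always holds.

For necessity, apply Theorem 3(a) with $\zeta<1/(2D)$. If $s\le T^{-d}$, then $L_*^d$ is comparable to $m_*$. If $s>T^{-d}$ or $L_*<1/c$, then $m_*\le C(d,D)\,s$. In that case it suffices to note that $B_S$ has a kernel whenever $m<s$. ∎

Thus, for $s$ well below $N$, universality sets in at the range $T\approx s^{-1/d}$, up to logarithms.

### 3.2 Performance of $\ell_1$-minimization

**Theorem 4.** *Let $q=1$. There are an orthonormal basis $\Psi$ and a $1$-sparse vector $\alpha$ with the following property. For every $\theta\in\mathbb R$, if $\Theta=\theta I$, $y=B\alpha$ and*
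$$
m\le c\,N^{d/(2d+4)}/\log^dN,
$$
*then with probability at least $9/10$ the vector $\alpha$ is not a minimizer of (2).*

*Proof.* Since $c$ is small, we may assume that $N$ is large. Let $L=\lfloor N^{1/(d+2)}/2\rfloor$. The grid contains $L^2$ disjoint cubes of side $L$, with corners $l_1,\dots,l_{L^2}$, and at least one further point. On the $r$-th cube, use the orthonormal basis
$$
\psi_{r,v}(l_r+u)=L^{-d/2}\,\mathrm e\Big(-\frac{r\|u\|_2^2}{L^2}+\frac{v\cdot u}L\Big),\qquad u,v\in\{0,\dots,L-1\}^d .
$$
Complete $\Psi$ with Dirac vectors, and let $\alpha$ select one of them with coefficient $1$. All entries of $\sqrt m\,y$ then have modulus one.

Given $\theta$, choose $r$ so that $\theta-r/L^2$ is congruent modulo $1$ to some $\theta'$ with $|\theta'|\le L^{-2}$. The sequence $(\mathrm e(\theta'u^2))_{0\le u<L}$ has total variation at most $2\pi$. Put $\xi=2\theta l_r-k/n$. Summation by parts in each coordinate gives
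$$
|a_{r,v}(k)|\le CL^{-d/2}\prod_{i=1}^d\min\big\{L,\ \|\xi_i+v_i/L\|_{\mathbb T}^{-1}\big\}. \tag{10}
$$
Hence every row of the $m\times L^d$ matrix $V=(a_{r,v}(k_i))_{i,v}$ has $\ell_1$ norm at most $CL^{d/2}\log^dN$.

The entry $(VV^*)_{ii'}$ is the sum of $\mathrm e((k_{i'}-k_i)\cdot l/n)$ over the points $l$ of the $r$-th cube. It equals $L^d$ when $i=i'$. Otherwise its expected modulus is at most $C\log^dN$. By Markov's inequality and the bound on $m$, the moduli of all off-diagonal entries sum to at most $L^d/2$ with probability at least $9/10$.

On this event $\|(VV^*)^{-1}\|_{\infty\to\infty}\le2L^{-d}$. Extend $\beta=V^*(VV^*)^{-1}\sqrt m\,y$ by zero outside the $r$-th block. Then $B\beta=y$ and
$$
\|\beta\|_1\le CmL^{-d/2}\log^dN<1=\|\alpha\|_1.\qquad∎
$$

The exponent is $1/6$ for one-dimensional signals and $1/4$ for images. No choice of rate, however large, makes (2) universal in this model.

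The same basis shows that the support in Corollary 1 must be fixed before the chirp is drawn. Take $d=1$. By (10), the column $a_{r,0}$ satisfies the concentration estimate (9), with a suitable center. So for every rate, some $1$-sparse signal is almost invisible unless $m$ is at least of order $N^{1/3}$.

The next result shows that the exponent $1/6$ is exact. It also shows that (2) becomes universal once $s\ge\sqrt N$, for signals with random phases such as those in the experiments of [1].

**Theorem 5.** *Let $d=q=T=1$ and $0<\varepsilon<1$. Let $\Psi$ be any orthonormal basis and $S$ any support of size $s\ge1$. Suppose that $\alpha$ has support $S$ and that its signs form a Rademacher or Steinhaus sequence independent of $(\theta,\Omega)$. If $y=B\alpha$ and*
$$
m\ge C\big(\varepsilon^{-1}\log(2N)\big)^C\,\big(s+N^{1/6}s^{2/3}\big),
$$
*then $\alpha$ is the unique minimizer of (2) with probability at least $1-\varepsilon$.*

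*Proof.* We use Bourgain's periodic Strichartz inequality [17], in the sharpened form due to Guth, Maldague and Wang [18]. For an absolute constant $c_0$ and every unit vector $\psi\in\mathbb C^N$,
$$
\int_0^1\!\!\int_0^1\Big|\sum_{l=0}^{N-1}\psi(l)\,\mathrm e(\theta l^2-\xi l)\Big|^6d\xi\,d\theta\le C\log^{c_0}(2N).
$$
The cube of this sum has fewer than $3N$ consecutive frequencies in $\xi$. Replacing the integral over $\xi$ by an average over $N$ equispaced points therefore costs at most a factor $3$. Thus $\mathbb E\int|a_j|^6d\sigma\le C\log^{c_0}(2N)$ for every $j$.

Define $\delta$, $\Lambda$ and $\lambda$ by
$$
\delta^{-2}=64\log(16N/\varepsilon),\qquad\Lambda=\frac{C_1s}{\varepsilon\delta^2},\qquad\lambda^6=\frac{C_1\Lambda N\log^{c_0}(2N)}{\varepsilon\delta^2}.
$$
Let $Z=\{\rho_S>\Lambda\}\cup\{\max_j|a_j|>\lambda\}$. Where $\rho_S>\Lambda\ge2s$, we have $\rho_S\le4(\rho_S-s)^2/\Lambda$. Lemma 2 and the sixth-moment bound give
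$$
\mathbb E\int_Z\rho_S\,d\sigma\le\frac{Cs}\Lambda+\frac{C\Lambda N\log^{c_0}(2N)}{\lambda^6}.
$$
For $C_1$ large, $\int_Z\rho_S\,d\sigma\le\delta^2$ with probability at least $1-\varepsilon/4$. Fix such a $\theta$, and let $\tilde B$ be $B$ with the rows sampled in $Z$ replaced by zero.

The matrix $\tilde B_S^*\tilde B_S$ is an average of $m$ independent terms whose norms and matrix variances are at most $\Lambda$. Its mean is within $\delta^2$ of the identity.

For $j\notin S$, the vector $\tilde B_S^*\tilde B_j$ is an average of $m$ independent terms with norm at most $\lambda\sqrt\Lambda$ and mean squared norm at most $\Lambda$. By orthogonality, its mean has norm at most $\int_Z|a_j|\sqrt{\rho_S}\,d\sigma\le\delta$.

By the matrix Bernstein inequality [19], each of these averages deviates from its mean by more than $\delta$ with probability at most
$$2N\exp\big(-cm\delta^2/(\Lambda+\lambda\sqrt\Lambda)\big).$$
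The hypothesis on $m$ makes the sum of these probabilities at most $\varepsilon/4$. Outside these events, $\|\tilde B_S^*\tilde B_S-I\|\le1/2$ and $\|\tilde B_S^\dagger\tilde B_j\|_2\le4\delta$ for all $j\notin S$.

Now apply Hoeffding's inequality to the signs, treating real and imaginary parts separately. Except with probability $4N\exp(-1/(64\delta^2))=\varepsilon/4$,
$$
|\langle\tilde B_S^\dagger\tilde B_j,\operatorname{sgn}\alpha_S\rangle|<1\qquad\text{for all }j\notin S .
$$
Together with the injectivity of $\tilde B_S$, this implies that $\alpha$ is the unique $\ell_1$ minimizer subject to $\tilde B\beta=\tilde B\alpha$ [20]. Restoring the removed constraints preserves this property. ∎

## 4 Application to analog Fourier imaging

This section translates the preceding results to the band-limited model of [1]. One further upper bound is needed, for the isotropic chirp on images.

### 4.1 Sensing model

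An analog chirp $\exp(\mathrm i\pi w\|\tau\|_2^2)$ on a field of view of side $L_0$ has discrete rate $\bar w=wL_0^2/n$. It enlarges the band limit by a factor $1+\bar w$, and the grid must be refined by at least that factor to avoid aliasing [1].

We let the discrete rate be uniform on $[0,W]$. For a full chirp, the same holds for each independent entry of the rate matrix. Substituting $\tau=L_0l/(qn)$ gives model (1) with
$$
q=\lceil1+dW\rceil,\qquad T=\frac W{2q^2n}. \tag{11}
$$
Centering the chirp in the field of view only translates the frequency grid, and none of our estimates is affected by such a translation.

In this model $T\le1/(qn)$ for every $W$. An analog chirp therefore never reaches the range at which digital chirps become universal, unless $s$ is comparable to $N$.

### 4.2 Recovery condition for isotropic chirps

**Theorem 6.** *Let $d=2$, and use an isotropic chirp of range $T\le1/(qn)$. The conclusion of Theorem 2 holds under (3) with*
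$$
\Lambda=\frac{Cs\log M}{\varepsilon T}.
$$

*Proof.* We use the standard duality argument for Strichartz estimates. Fix $j$, and let $k(\theta)$ be the first frequency at which $|a_j|$ is maximal. Define $\mathcal R:\mathbb C^M\to L^2([0,T],d\theta/T)$ by
$$
(\mathcal Rf)(\theta)=\sum_{l\in X}f(l)\,\mathrm e\Big(\theta\|l\|_2^2-\frac{k(\theta)\cdot l}{qn}\Big).
$$
The kernel of $\mathcal R\mathcal R^*$ at $(\theta,\theta')$ is a product of two sums of the form $\sum_{l=0}^{qn-1}\mathrm e(tl^2+\xi l)$, where $t=\theta-\theta'$.

Van der Corput's second derivative test [21, Theorem 2.2] bounds each sum by $C(qn|t|^{1/2}+|t|^{-1/2})$, uniformly in $\xi$. Since $|t|\le1/(qn)$, the kernel has modulus at most $\min\{M,C/|t|\}$. Schur's test gives $\|\mathcal R\|^2\le CT^{-1}\log M$.

Applying this to $U\psi_j$ yields $\mathbb E\max_k|a_j(k)|^2\le CT^{-1}\log M$. Sum over $j\in S$ and use Markov's inequality. With probability at least $1-\varepsilon$ we have $\max_k\rho_S(k)\le\Lambda$, so $1_S\in\mathcal P$ and Theorem 1 applies. ∎

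### 4.3 Sharp analog sampling rates

**Corollary 3 (Analog chirps).** *Fix $D\ge1$. In model (11), let $n\ge C(d,D)$ be a power of two, $0<W\le c(d,D)\,n$, and $2^d-1\le s\le N$. With $\kappa=W^{1/2}+W^{-1/2}$, put*
$$
m_*=\begin{cases}\kappa^d\sqrt{sN}&\text{for the full chirp},\\[2pt] \kappa^2s\sqrt N&\text{for the isotropic chirp with }d=2.\end{cases}
$$
*If $m_*\le N$, then for every basis and every support of size $s$, $C_\varepsilon m_*\log^4M$ measurements ensure (4) with probability at least $1-\varepsilon-M^{-2}$.*

*If $m\le c(d,D)\min\{N,m_*\}$, then there are a basis and a support of size $s$ on which, with probability at least $3/4$, no decoder is $D$-stable. For the full chirp, the Haar basis is such a basis.*

*Proof.* By (11), $1/T$ is comparable to $\kappa^2n$. Since $s\le\sqrt{sN}$, sufficiency follows from Theorems 2 and 6.

In Theorem 3 we have $T'=W/(2n)$. The assumptions on $n$ and $W$ make $L_*$ as large as that theorem requires. Since $q\ge1+W$,
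$$
qL_*\ge\min\big\{n,\ \kappa\sqrt{nb_*}\big\}.
$$
Raise this to the power $d$, with $b_*=s^{1/d}$ for the full chirp and $b_*=s$ for the isotropic one. This gives necessity. ∎

The factor $\kappa$ quantifies the trade-off observed in [1] between spreading the spectrum and enlarging the band. It is smallest at $W=1$, so the best worst-case order is reached when the chirp and the signal have comparable bandwidths.

The lower bounds also hold at each fixed rate, because Theorem 3 does. They are consistent with the experiments on Dirac and Fourier bases in [1]. At $W\approx1$ and bounded $s$, the difficult signals have width about $\sqrt n$, between those two extremes.

For images, the shape of the chirp changes the exponent of $s$. An isotropic chirp offers no basis-independent compression beyond a constant factor once $s\ge\sqrt N$. Adding random astigmatic terms to its quadratic phase lowers the count from $s\sqrt N$ to $\sqrt{sN}$.

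## 5 Conclusion

We have determined the worst-basis sampling rates of chirp modulation up to logarithmic factors. One random digital chirp is universal once its range reaches about $s^{-1/d}$, although plain $\ell_1$-minimization does not always attain this performance. Band-limited analog chirps require $\sqrt{sN}$ measurements, and isotropic ones on images require $s\sqrt N$.

Several questions remain open. We have not determined the exact logarithmic factors, the sharp $\ell_1$ rate at intermediate sparsities, or the rate for isotropic two-dimensional chirps in the aliased range. Our decoder also solves a linear program at each iteration, and it would be useful to obtain the same guarantees at the cost of a few fast Fourier transforms per iteration.

## References

1. G. Puy, P. Vandergheynst, R. Gribonval, Y. Wiaux. Universal and efficient compressed sensing by spread spectrum and application to realistic Fourier imaging techniques. arXiv:1110.5870.
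2. Y. Wiaux, G. Puy, Y. Boursier, P. Vandergheynst. Spread spectrum for imaging techniques in radio interferometry. arXiv:0907.0944.
3. G. Puy et al. Spread spectrum magnetic resonance imaging. arXiv:1203.2205.
4. I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. arXiv:1507.01768.
5. K. Li, L. Gan, C. Ling. Convolutional compressed sensing using deterministic sequences. arXiv:1210.7506.
6. B. Adcock, C. Boyer, S. Brugiapaglia. On oracle-type local recovery guarantees in compressed sensing. arXiv:1806.03789.
7. H. Rauhut, R. Ward. Interpolation via weighted $\ell_1$ minimization. *Appl. Comput. Harmon. Anal.*, 2016.
8. W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.
9. T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
10. C. Hegde, P. Indyk, L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.
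11. C. Micchelli, J. Morales, M. Pontil. Regularizers for structured sparsity. *Adv. Comput. Math.*, 2013.
12. E. Tang. A quantum-inspired classical algorithm for recommendation systems. *Proc. STOC*, 2019.
13. A. Klappenecker, M. Rötteler. Mutually unbiased bases are complex projective 2-designs. *Proc. ISIT*, 2005.
14. R. Frank, M. Lewin, E. Lieb, R. Seiringer. Strichartz inequality for orthonormal functions. *J. Eur. Math. Soc.*, 2014.
15. S. Nakamura. The orthonormal Strichartz inequality on torus. *Trans. Amer. Math. Soc.*, 2020.
16. G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. arXiv:1401.2188.
17. J. Bourgain. Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations, I. *Geom. Funct. Anal.*, 1993.
18. L. Guth, D. Maldague, H. Wang. Improved decoupling for the parabola. *J. Eur. Math. Soc.*, 2024.
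19. J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
20. J. Tropp. Recovery of short, complex linear combinations via $\ell_1$ minimization. *IEEE Trans. Inf. Theory*, 2005.
21. S. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.
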